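\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{hyp}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Eu{\overline{\mathbb{E}}}
\def\El{\underline{\mathbb{E}}}
\def\EN{\mathbf{E}_N}
\def\d{\mathrm{d}}
\def\T{\mathrm{{\scriptstyle T}}}
\def\eps{\varepsilon}
\def\Ball{\mathcal{B}}

\begin{document}

\title{Optimal Long-Run Control of Stochastic Reaction Networks with Nonnegative Inputs at Large Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
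\maketitle

\begin{abstract}
The Riccati theory of Briat and Khammash for stochastic reaction networks has a finite horizon and may prescribe negative reaction rates. We study the optimal long-run quadratic cost under nonnegative inputs, at a positive operating point and for large volume $N$. We first consider stable unimolecular networks with any number of controlled inflows and output species, in which every species influences an output. If the transfer matrix loses row rank in the open right half-plane, the optimal cost is of order $N$. Otherwise, let $\nu$ be the largest order of a zero on the imaginary axis or at infinity. For $\nu\ge2$ the cost is of order $N(\rho^{1/(2\nu)}+N^{-1/(2\nu-1)})$, uniformly in the input weight $\rho\in[0,1]$. We then obtain the exact asymptotic cost for $\rho=0$ in single-input single-output networks with nonlinear kinetics and relative degree $r\ge2$. It is an explicit expression times a universal constant, defined by a convex problem on Wiener space. This result assumes a local minimum-phase condition and a recovery condition, and it concerns controllers that hold the operating point with bounded mean input. For the unimolecular networks above, minimum phase suffices and the optimum is over all controllers.
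\end{abstract}

\section{Introduction}

Molecular counts in a cell fluctuate because reactions fire at random times. It is now possible to observe these fluctuations in single cells and to act on reaction rates in real time \cite{Rullan}. How precisely can a species be held at a set-point by the best possible controller, when the only thing it cannot do is to make a reaction rate negative?

Briat and Khammash \cite{BK} developed an optimal control theory that works directly on the jump process. For unimolecular networks with quadratic costs, they reduced the Hamilton-Jacobi-Bellman equation to a Riccati differential equation. They closed with two problems. Their feedback need not be nonnegative, and it ceases to be optimal once it is restricted to nonnegative values. The long-run average cost, which is the criterion that measures stationary noise, was also left open. Horiguchi and Kobayashi \cite{HK} later obtained nonnegative optimal rates by using an entropic control cost, in a setting where all the rate constants can be adjusted.

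The known limits on noise suppression come from restrictions on the controller. The bound of Lestas, Vinnicombe and Paulsson \cite{LVP} is due to a finite rate of signalling events. The trade-offs conjectured in \cite{Yan} and studied in \cite{Ripsman,Anderson1,Anderson2} concern species that regulate one another. They do not constrain an external controller with exact measurements. For linear systems with signed inputs, the best accuracy is given by cheap control theory \cite{KS,Francis}, and it is perfect for right-invertible minimum-phase plants. Saturation has been treated approximately by stochastic linearization \cite{GKM}. Exact solutions are known for following a Brownian motion with bounded velocity \cite{BSW,Ankirchner}, and asymptotic lower bounds for tracking with small intervention costs are given in \cite{CRT}. In these last works the input acts directly on the regulated variable, whereas in a reaction network it usually acts through intermediate species.

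The objective of this paper is to treat the two problems of \cite{BK} together, for the jump process itself, when the volume $N$ is large. We first consider stable unimolecular networks with several controlled inflows and several output species (Assumption \ref{hyp:uni}). A single index $\nu\in\{1,2,\ldots,\infty\}$, read from the zeros of the transfer matrix, governs the optimal cost. When $2\le\nu<\infty$, the optimal cost with input weight $\rho\in[0,1]$ is of order
\[
N\big(\rho^{1/(2\nu)}+N^{-1/(2\nu-1)}\big).
\]
The second term is the price of nonnegativity, and it is present even if the inputs have no upper bound. An explicit output feedback attains this order. When $\nu=\infty$, the cost is of order $N$, and we give the limit of the ratio for $\rho=0$.

We then determine the minimum mean-square error exactly, to leading order, for networks with one input, one output and nonlinear kinetics. If the relative degree is $r\ge2$, it is
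\begin{equation}\label{eq:intro}
\kappa_r(\beta)\,\sigma^2N\left(\frac{\sigma^2}{(hu^*)^2N}\right)^{1/(2r-1)}.
\end{equation}
Here $\sigma^2$ is the noise intensity of the output, $h$ is the first nonzero Markov parameter, and $u^*$ is the nominal input. The constant $\kappa_r(\beta)$ depends only on $r$ and on the relative headroom $\beta\in(0,\infty]$ of the input. No other feature of the network matters. The result holds among controllers that keep the network at its operating point with bounded mean input, under a minimum-phase condition and a recovery condition (Assumption \ref{hyp:gen}). For minimum-phase networks satisfying Assumption \ref{hyp:uni}, it holds among all controllers. We characterize $\kappa_r(\beta)$ variationally but have no closed form for it.

Several tools are borrowed. We use the factorization approach of \cite{Vidyasagar} and the normal form of \cite{Isidori}. Sums of saturated terms appear in \cite{SSY}, and stabilization of noisy systems by bounded inputs planned over blocks of time appears in \cite{Ramponi}. Randomizing the time origin is the occupation measure method of \cite{Kushner,CRT}. The main difficulty behind \eqref{eq:intro} is that the optimizer of the limit problem has infinite memory and is only known to be square integrable, while returning an integrator chain to the origin costs a higher moment. Lemma \ref{lem:block} resolves this.\\

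\noindent\textbf{Notations.} Vector inequalities are entrywise, and $x\gg0$ means that all entries are positive. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ independent of $N$, $\rho$, the controller and the scale parameters under discussion, and $a\asymp b$ if $a\lesssim b\lesssim a$. For a nonnegative process $a$, the upper and lower limits of $T^{-1}\int_0^T\E[a(t)]\d t$ as $T\to\infty$ are $\Eu[a]$ and $\El[a]$. The predictable quadratic variation of a martingale $M$ is $\langle M\rangle$. We set $\sat_\lambda(a):=a\min\{1,\lambda/|a|\}$. The symbol $D$ denotes a Jacobian or a distributional derivative.\\

\noindent\textbf{Outline.} The problem is stated in Section \ref{sec:prel}. Unimolecular networks are classified in Section \ref{sec:LQ}. The Brownian limit problem is studied in Section \ref{sec:chain} and applied to general networks in Section \ref{sec:MV}.

\section{Preliminaries}\label{sec:prel}

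\subsection{Controlled stochastic reaction networks}

We consider $d$ species and $K$ reactions with stoichiometric vectors $\zeta_k\in\mathbb{Z}^d$, in a volume $N\ge1$. The vector of counts is $X(t)$, and $x(t):=X(t)/N$. As in \cite{BK}, the propensities are affine in the input: reaction $k$ fires with intensity
\[
N\big(f_k^N(x)+g_k^N(x)u\big).
\]
The scalar $f_k^N$ and the row vector $g_k^N$ are nonnegative, and they vanish when the reaction would make a count negative. We assume that $f_k^N=f_k+O(1/N)$ and $g_k^N=g_k+O(1/N)$ uniformly on bounded sets, with $f_k$ and $g_k$ smooth. This includes mass-action kinetics of any order with controlled rate constants.

The input takes values in $\mathbb{U}:=\{u\in\mathbb{R}^m:0\le u_i\le\bar u\}$, where $\bar u=\infty$ is allowed. It is \emph{admissible} if it is predictable for a filtration $(\mathcal{F}_t)$ in which the reactions have the above intensities, the process does not explode, and $\E\int_0^t|u|\d s<\infty$ for all $t$. Memory, randomization and exact knowledge of the state are thus permitted.

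Fix $u^*$ in the interior of $\mathbb{U}$ and define
\[
F_0:=\sum_k\zeta_k(f_k+g_ku^*),\qquad F_1:=\sum_k\zeta_kg_k,\qquad \Sigma(x,u):=\sum_k\zeta_k\zeta_k^{\T}\big(f_k(x)+g_k(x)u\big).
\]
The operating point is a vector $x^*\gg0$ with $F_0(x^*)=0$, and $\Ball_\delta$ is the closed ball of radius $\delta$ around it. The initial state is deterministic and tends to $x^*$ as $N\to\infty$. The outputs are the first $q$ species. We put $C:=[I_q\ \ 0]$, $y:=C(x-x^*)$, $\tilde u:=u-u^*$ and
\[
A:=DF_0(x^*),\qquad B:=F_1(x^*),\qquad H(s):=C(sI-A)^{-1},\qquad G(s):=H(s)B.
\]
The cost and its infimum over admissible inputs are
\begin{equation}\label{eq:cost}
J_N(u,\rho):=N^2\,\Eu\big[|y|^2+\rho|\tilde u|^2\big],\qquad J_N^*(\rho):=\inf_uJ_N(u,\rho).
\end{equation}
Thus $J_N(u,0)$ is the mean-square error in molecule counts. If $q=1$ and the loop is stationary with the prescribed mean, then $J_N(u,0)/(Nx_1^*)$ is the Fano factor of the output.

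\subsection{Martingale estimates}

We use two standard facts. The first is the Burkholder-Rosenthal inequality \cite{LLP}: if a martingale $I$ starts at zero and has jumps bounded by $\delta$, then
\begin{equation}\label{eq:BR}
\Big\|\sup_{s\le t}|I(s)|\Big\|_{L_p}\le c_p\Big(\big\|\langle I\rangle_t^{1/2}\big\|_{L_p}+\delta\Big),\qquad p\ge2.
\end{equation}
The second is the martingale central limit theorem \cite[Theorem 7.1.4]{EK}: martingales that start at zero, whose jumps tend uniformly to zero, and whose brackets converge in probability to $t\Lambda$, converge in law to a Brownian motion with covariance $\Lambda$.

\section{Long-Run LQ Control of Unimolecular Reaction Networks}\label{sec:LQ}

The objective of this section is to find the order of $J_N^*(\rho)$, uniformly in $\rho$. We first record what positivity implies for an arbitrary controller, and then define the index that governs the cost.

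\subsection{Moment bounds}

\begin{hyp}\label{hyp:uni}
Each reaction is either of order zero, with $f_k^N=f_k$ and $g_k^N=g_k$ constant, or of order one, with $f_k^N(x)=\mu_kx_j$ for some reactant $j$, $\mu_k>0$ and $g_k^N=0$. The matrix $A$ is Hurwitz and $B$ has no zero column. In the graph with an edge $j\to i$ when $A_{ij}>0$, every species is an output or has a path to an output.
\end{hyp}

Species without such a path do not affect the outputs and can be deleted. Let $\mathcal{D}$ be the set consisting of the outputs and the species reachable from them. Under Assumption \ref{hyp:uni},
\begin{equation}\label{eq:linear}
\d x=\big(A(x-x^*)+B\tilde u\big)\d t+\d M,\qquad \d\langle M\rangle=N^{-1}\Sigma(x,u)\d t,
\end{equation}
where $M$ is a square-integrable martingale with jumps $O(1/N)$ and $\Sigma$ is affine. The exponentially decaying terms due to $x(0)$ do not affect long-run averages, and we omit them from convolution identities.

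\begin{lemma}\label{lem:moments}
Suppose that Assumption \ref{hyp:uni} holds.
\begin{enumerate}[(a)]
\item If $|u|$ is bounded by a fixed constant, then for every deterministic kernel $\psi$ and every $p\ge2$,
\[
\sup_t\Big\|\int_0^t\psi(t-s)\d M(s)\Big\|_{L_p}\le c_p\big(N^{-1/2}\|\psi\|_2+N^{-1}\|\psi\|_\infty\big).
\]
\item There is $\eta_0>0$ such that every admissible input with $\Eu|y|^2\le\eta_0$ satisfies $\Eu|x|^2+\Eu|u|\lesssim1$ and $\El[x_j]\gtrsim1$ for $j\in\mathcal{D}$. Moreover, $\E\sup_{s\le t}|x(s)|^2<\infty$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $A$ is Metzler and Hurwitz, there is $\omega\gg0$ with $\omega^{\T}A\ll0$. For each integer $p$, the drift of $V=(1+\omega^{\T}x)^p$ is at most $c-c'V$ with $c'>0$, uniformly in $N$. All the moments of $x(t)$ are therefore bounded. Apply \eqref{eq:BR}, and Minkowski's inequality to the bracket.

(b) Reactions of order zero have $\zeta_k\ge0$, so
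\begin{equation}\label{eq:positive}
\E[x(t+s)|\mathcal{F}_t]\ge e^{As}x(t),\qquad \E[x(t)]\ge\int_0^te^{A(t-s)}B\,\E[u(s)]\d s.
\end{equation}
The graph condition gives $\mathbf{1}^{\T}Ce^{As}\gg0$ for $s>0$. Hence $|x(t)|\lesssim\E[\mathbf{1}^{\T}Cx(t+1)|\mathcal{F}_t]$, which bounds $\Eu|x|^2$. Fixing instead $t+s$ at a late time at which $y$ is square integrable, we obtain the last claim from Doob's inequality. The second inequality in \eqref{eq:positive} gives $\Eu|u|\lesssim\Eu[\mathbf{1}^{\T}Cx]\lesssim1$. Finally, $\El[x_i]\ge x_i^*/2$ for each output $i$ if $\eta_0$ is small, and each $j\in\mathcal{D}$ has $(e^A)_{ji}>0$ for some output $i$.
\end{proof}

The next result shows that the reactions which cannot be switched off excite every output direction at every frequency.

\begin{lemma}\label{lem:excite}
Suppose that Assumption \ref{hyp:uni} holds. Let $l\in\mathbb{C}^{1\times q}$ be nonzero, and let $L=lC$ or $L=lH(z)$ with $\mathrm{Re}\,z\ge0$. Then $L\zeta_k\ne0$ for some reaction of order one whose reactant lies in $\mathcal{D}$.
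\end{lemma}
\begin{proof}
Otherwise $LA$ vanishes on the coordinate subspace $\mathbb{C}^{\mathcal{D}}$. This subspace is invariant under the invertible matrix $A$, so $L$ vanishes on it. So does $lC$, which equals $L$ or $L(zI-A)$. As $\mathcal{D}$ contains the outputs, $l=0$.
\end{proof}

\subsection{The index of a network}

Let $\mathcal{S}$ be the ring of proper complex rational functions with no pole in the closed right half-plane. It is a principal ideal domain; see \cite{Vidyasagar}. Its elements act on signals by causal convolution. We write $\|a\|$ for the total variation of the impulse response of $a\in\mathcal{S}$. For strictly proper $a$, the norms $\|a\|_2$ and $\|a\|_\infty$ are those of the impulse response.

If $G$ has generic rank $q$, it has a Smith form
\begin{equation}\label{eq:smith}
G=U_1\,[\diag(\gamma_1,\ldots,\gamma_q)\ \ 0]\,U_2,
\end{equation}
where $U_1$ and $U_2$ are invertible over $\mathcal{S}$ and each $\gamma_i$ divides the next.

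\begin{define}
The \emph{index} is $\nu:=\infty$ if $G(z)$ has rank less than $q$ at some $z$ with $\mathrm{Re}\,z>0$. Otherwise, let $\mathcal{Z}$ be the set of zeros of $\gamma_q$ in $\mathrm{i}\mathbb{R}\cup\{\infty\}$, and let $\nu$ be their largest multiplicity.
\end{define}

We have $\nu\ge1$ because $G$ is strictly proper. When $m=q=1$, one can take $\gamma_q=G$, and the multiplicity at infinity is the relative degree.

Finite and infinite zeros can be handled in the same way. For $z\in\mathcal{Z}$, put $w:=s-z$ if $z$ is finite and $w:=1/s$ if $z=\infty$. For $0<\eps\le1$, define the filters $n_\eps:=w/(w+\eps)$ and $\pi_z:=w/(w+1)$. Both $n_\eps$ and $1-n_\eps$ have norm at most $2$. The identities $\pi_z(1-n_\eps)=\eps n_\eps(1-\pi_z)$ and $n_\eps/\pi_z=n_\eps+(1-n_\eps)/\eps$ give
\begin{equation}\label{eq:filters}
\|\pi_z(1-n_\eps)\|\le4\eps,\qquad\|n_\eps/\pi_z\|\le4/\eps.
\end{equation}
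For strictly proper $a\in\mathcal{S}$, let $\hat a(w):=a(z+w)$ if $z$ is finite and $\hat a(w):=a(1/w)/w$ if $z=\infty$. This function is bounded and continuous on the imaginary axis. Plancherel's formula gives, for integers $j\ge1$,
\begin{equation}\label{eq:planch}
\|(1-n_\eps)^ja\|_2^2=\frac{\eps}{2\pi}\int_{\mathbb{R}}\frac{|\hat a(\mathrm{i}\eps\omega)|^2}{(1+\omega^2)^j}\d\omega.
\end{equation}
This is $O(\eps)$, and it is of exact order $\eps$ as $\eps\to0$ if $\hat a(0)\ne0$.

\subsection{Networks of finite index}

\begin{theorem}\label{th:finite}
Suppose that Assumption \ref{hyp:uni} holds and $2\le\nu<\infty$. Then, for all large $N$ and all $\rho\in[0,1]$,
\begin{equation}\label{eq:order}
J_N^*(\rho)\asymp N\big(\rho^{1/(2\nu)}+N^{-1/(2\nu-1)}\big).
\end{equation}
The upper bound is attained by a controller that measures only $y$. If $\nu=1$, the upper bound still holds, and the lower bound holds when $\rho N^2$ exceeds a constant.
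\end{theorem}
\begin{proof}
\emph{Lower bound.} We may assume that $\Eu|y|^2\le\eta_0$, since other inputs cost at least $\eta_0N^2$. Choose $z\in\mathcal{Z}$ of multiplicity $\nu$, and let $l$ be the last row of $U_1^{-1}$. Then $l(z)\ne0$, and $\pi_z^\nu$ divides $lG$. The filter $\chi:=(1-n_\eps)^\nu l$ satisfies $\|\chi\|\lesssim1$ and, by \eqref{eq:filters}, $\|\chi G\|\lesssim\eps^\nu$. Let $\psi$ be the impulse response of $\chi H$, and let $I(t):=\int_0^t\psi(t-s)\d M(s)$. By \eqref{eq:linear}, $I=\chi y-\chi G\tilde u$. Hence
\begin{equation}\label{eq:Iupper}
\Eu|I|\lesssim\Eu|y|+\eps^\nu\,\Eu|\tilde u|.
\end{equation}

We now bound $I$ from below. By Lemma \ref{lem:excite} and \eqref{eq:planch}, there are $\eps_0\in(0,1]$ and a reaction $k$ of order one, with reactant $j\in\mathcal{D}$, such that $\|\psi\zeta_k\|_2^2\asymp\eps$ for $\eps\le\eps_0$. Assume that $1/N\le\eps\le\eps_0$. For fixed $t$, the variable $I(t)$ is the terminal value of a martingale with jumps $O(1/N)$, whose bracket is continuous and has terminal value at least
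\[
\Gamma(t):=\frac{\mu_k}{N}\int_0^t|\psi(t-s)\zeta_k|^2x_j(s)\d s.
\]
Lemma \ref{lem:moments}(b) and Jensen's inequality give $\El[\Gamma]\gtrsim\eps/N$ and $\Eu[\Gamma^2]\lesssim(\eps/N)^2$. Stop the martingale when its bracket reaches $\lambda:=c\eps/N$, and call the stopped value $I'(t)$. Then
\[
\E|I'(t)|^2\ge\E\min\{\Gamma(t),\lambda\}\ge\E[\Gamma(t)-\Gamma(t)^2/\lambda].
\]
Thus $\El|I'|^2\gtrsim\eps/N$ if $c$ is a large constant. By \eqref{eq:BR}, $\E|I'(t)|^4\lesssim(\eps/N)^2$. H\"older's inequality now gives $\El|I'|\gtrsim(\eps/N)^{1/2}$, and optional stopping gives $\E|I(t)|\ge\E|I'(t)|$. With \eqref{eq:Iupper}, we obtain
\begin{equation}\label{eq:tradeoff}
(\eps/N)^{1/2}\lesssim\Eu|y|+\eps^\nu\,\Eu|\tilde u|,\qquad 1/N\le\eps\le\eps_0.
\end{equation}

Nonnegativity enters through the bound $\Eu|\tilde u|\lesssim1$ of Lemma \ref{lem:moments}(b). If $\nu\ge2$, take $\eps=c'N^{-1/(2\nu-1)}$ with $c'$ small. The last term of \eqref{eq:tradeoff} is then absorbed, and $J_N(u,\rho)\gtrsim N^{1-1/(2\nu-1)}$. If $\eps:=\eps_0\rho^{1/(2\nu)}\ge1/N$, the right-hand side of \eqref{eq:tradeoff} is $\lesssim J_N(u,\rho)^{1/2}/N$, so $J_N(u,\rho)\gtrsim N\rho^{1/(2\nu)}$. These two estimates give all the stated lower bounds.

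\emph{Upper bound.} The products $\prod_{z'\ne z}\pi_{z'}^\nu$, $z\in\mathcal{Z}$, have no common factor. By B\'ezout's identity there are $a_z\in\mathcal{S}$ with $\sum_za_z=1$ such that $\gamma_q$ divides $a_z\pi_z^\nu$. By \eqref{eq:smith}, there are then matrices $R_z$ over $\mathcal{S}$ with $GR_z=a_z\pi_z^\nu I_q$.

The controller computes $y_0:=y-G\tilde u$, which is the response of $H$ to $\d M$. Let $\eps=2^{-n}\ge1/N$ with $n\ge0$, and put $\eps_j:=2^j\eps$. For each $z\in\mathcal{Z}$, define
\[
b_j:=1-n_{\eps_j},\quad\alpha_j:=\sum_{i=0}^{\nu-1}n_{\eps_j}^in_{\eps_{j+1}}^{\nu-i}\quad(0\le j<n),\qquad b_n:=1,\quad\alpha_n:=\pi_z^\nu.
\]
Since $n_{\eps_j}-n_{\eps_{j+1}}=n_{\eps_{j+1}}b_j$, the sum $\sum_{j=0}^n\alpha_jb_j$ telescopes to $n_\eps^\nu$. Moreover $\|\alpha_j\|\lesssim1$ and $\|\alpha_j/\pi_z^\nu\|\lesssim\eps_j^{-\nu}$ by \eqref{eq:filters}. With $\lambda_j:=2^{j/4}(\eps_j/N)^{1/2}$, the control law is the left-continuous version of
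\begin{equation}\label{eq:law}
\tilde u:=-\mathrm{Re}\sum_{z\in\mathcal{Z}}R_zv_z,\qquad v_z:=\sum_{j=0}^n\frac{\alpha_j}{\pi_z^\nu}\,\sat_{\lambda_j}(b_jy_0).
\end{equation}
It is well posed because $G$ is strictly proper and the saturations are Lipschitz. On every path,
\[
|\tilde u|\lesssim\sum_j\eps_j^{-\nu}\lambda_j\lesssim\eps^{1/2-\nu}N^{-1/2}.
\]
Hence $u$ stays in a fixed ball inside $\mathbb{U}$ if $\eps\ge cN^{-1/(2\nu-1)}$, for a large constant $c\ge1$.

The output is $y=\mathrm{Re}\sum_za_z(y_0-\pi_z^\nu v_z)$, where
\begin{equation}\label{eq:residual}
y_0-\pi_z^\nu v_z=(1-n_\eps^\nu)y_0+\sum_{j=0}^n\alpha_j\big(b_jy_0-\sat_{\lambda_j}(b_jy_0)\big).
\end{equation}
Lemma \ref{lem:moments}(a) and \eqref{eq:planch} give $\|b_jy_0\|_{L_{10}}\lesssim(\eps_j/N)^{1/2}$. They also bound the first term of \eqref{eq:residual} by $O((\eps/N)^{1/2})$ in $L_2$. Furthermore,
\[
\E\big|b_jy_0-\sat_{\lambda_j}(b_jy_0)\big|^2\le\lambda_j^{-8}\,\E|b_jy_0|^{10}\lesssim2^{-j}\eps/N.
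\]
Summing the $L_2$ norms yields $\Eu|y|^2\lesssim\eps/N$, so $J_N(u,\rho)\lesssim N(\eps+\rho\eps^{1-2\nu})$. Take for $\eps$ the least power of two that is at least $\max\{cN^{-1/(2\nu-1)},\rho^{1/(2\nu)}\}$.
\end{proof}

The restriction for $\nu=1$ is needed. In a birth-death process with $\bar u=\infty$ and an integer set-point, lost molecules can be replaced arbitrarily fast, so $J_N^*(0)=0$.

\subsection{Networks of infinite index}

For $\rho>0$, let $P_\rho$ be the stabilizing solution of
\begin{equation}\label{eq:ARE}
A^{\T}P+PA+C^{\T}C-\rho^{-1}PBB^{\T}P=0.
\end{equation}
The number $\xi^{\T}P_\rho\xi$ is the optimal cost of the unconstrained deterministic LQ problem started from $\xi$. Hence $P_\rho$ decreases to a limit $P_0\succeq0$ as $\rho\downarrow0$. Let
\[
\mathcal{O}:=\{(x,u):\ u\in\mathbb{U},\ A(x-x^*)+B(u-u^*)=0,\ Cx=Cx^*\}.
\]
This set is convex, and it is compact because $-\mathbf{1}^{\T}CA^{-1}B\gg0$.

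\begin{theorem}\label{th:infinite}
Suppose that Assumption \ref{hyp:uni} holds and $\nu=\infty$. Then $J_N^*(\rho)\asymp N$ for large $N$, uniformly in $\rho\in[0,1]$, and
\[
\lim_{N\to\infty}\frac{J_N^*(0)}{N}=\min_{(x,u)\in\mathcal{O}}\tr\big(P_0\Sigma(x,u)\big)>0.
\]
\end{theorem}
\begin{proof}
The constant input $u^*$ costs $O(N)$, so it suffices to prove the displayed statement.

Letting $\rho\downarrow0$ in \eqref{eq:ARE} gives $P_0B=0$ and $A^{\T}P_0+P_0A+C^{\T}C\succeq0$. For any input, the drift of $(x-x^*)^{\T}P_0(x-x^*)$ is therefore at least $N^{-1}\tr(P_0\Sigma(x,u))-|y|^2$. Consider inputs of cost $O(N)$. By Lemma \ref{lem:moments}(b), there are times $T_i\to\infty$ such that $\E|x(T_i)|^2$ is bounded and the averages of $\E[(x,u)]$ over $[0,T_i]$ converge to a point $(x_N,u_N)$, bounded in $N$. Dynkin's formula, justified by the same lemma, gives $J_N(u,0)\ge N\tr(P_0\Sigma(x_N,u_N))$. Averaging \eqref{eq:linear} shows that $(x_N,u_N)$ is an equilibrium, and $C(x_N-x^*)\to0$. Its limit points thus lie in $\mathcal{O}$, which proves the lower bound.

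For the upper bound, take $(x',u')\in\mathcal{O}$ with $u'$ in the interior of $\mathbb{U}$. Such points are dense in $\mathcal{O}$ by convexity. Fix $\rho'>0$ and put $K':=B^{\T}P_{\rho'}/\rho'$. Apply $u=u'-\sat_\lambda(K'\hat x)$, where $\lambda$ is a small constant and
\[
\hat x(t):=\int_0^te^{(A-BK')(t-s)}\d M(s).
\]
By Lemma \ref{lem:moments}(a) with $p=4$, the clipping error is $O(1/N)$ in $L_2$. Hence so is $x-x'-\hat x$. The observability Gramian of $(A-BK',C)$ is at most $P_{\rho'}$, so $J_N(u,0)/N\le\tr(P_{\rho'}\Sigma(x',u'))+o(1)$. Now let $\rho'\downarrow0$.

Finally, choose $z$ with $\mathrm{Re}\,z>0$ and a unit row $l$ with $lG(z)=0$. Under any square-integrable input, the output of the deterministic system started from $\xi$ satisfies $\int_0^\infty e^{-zt}ly(t)\d t=lH(z)\xi$. Thus $\xi^{\T}P_0\xi\ge2\,\mathrm{Re}(z)|lH(z)\xi|^2$. Every $(x,u)\in\mathcal{O}$ satisfies $x\ge e^Ax\ge0$, so $x_j>0$ for $j\in\mathcal{D}$. The trace is then positive by Lemma \ref{lem:excite}.
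\end{proof}

\begin{remark}
If the sign constraint is ignored, as in the Riccati solution of \cite{BK}, the feedback given by \eqref{eq:ARE} has the formal cost $N\tr(P_\rho\Sigma(x^*,u^*))$. For $\nu<\infty$, this tends to zero with $\rho$ at fixed $N$ \cite{KS,Francis}. For $2\le\nu<\infty$, Theorem \ref{th:finite} shows that the true cost stops improving, up to a constant factor, at $\rho\asymp N^{-2\nu/(2\nu-1)}$.
\end{remark}

\section{Optimal Control of a Brownian Chain of Integrators}\label{sec:chain}

We now study the limit problem that gives the constant in \eqref{eq:intro}. We define its value by a stationary convex problem, and then show that the value is approached by feedback laws that tolerate small errors in the noise model. Throughout, $r\ge2$ and $\beta\in(0,\infty]$.

\subsection{The stationary problem}

Let $W$ be the coordinate process on two-sided Wiener space, and let $\theta_tW:=W(t+\cdot)-W(t)$.

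\begin{define}\label{def:kappa}
Let $\mathcal{C}_r(\beta)$ be the set of square-integrable functions $Y$ of $(W(s))_{s\le0}$ for which the process $y(t):=Y\circ\theta_t$ satisfies, almost surely and in the sense of distributions,
\begin{equation}\label{eq:constraint}
-1\le D^r(y-W)\le\beta.
\end{equation}
We set $\kappa_r(\beta):=\inf\{\E[Y^2]:Y\in\mathcal{C}_r(\beta)\}$.
\end{define}

\begin{lemma}\label{lem:kappa}
The infimum is attained, and $0<\kappa_r(\beta)<\infty$.
\end{lemma}
\begin{proof}
Let $\varphi$ be a smooth probability density supported in $[0,1]$, and let $\varphi_j(t):=2^{-j}\varphi(2^{-j}t)$. The process $W_j:=(\varphi_j-\varphi_{j+1})*W$ is stationary, adapted and Gaussian, with variance proportional to $2^j$. Put $\lambda_j:=c2^{3j/4}$. The series
\[
y:=W-\varphi_0*\varphi_0*W+\sum_{j\ge0}(\varphi_j+\varphi_{j+1})*\big(W_j-\sat_{\lambda_j}(W_j)\big)
\]
converges in $L_2$ by the Gaussian tail bound. If only the terms $j<n$ are kept, then $y-W$ becomes
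\[
-\varphi_n*\varphi_n*W-\sum_{j<n}(\varphi_j+\varphi_{j+1})*\sat_{\lambda_j}(W_j).
\]
The $r$-th derivative of the first term tends to zero in $L_2$. That of the sum is $\lesssim c\sum_j2^{j(3/4-r)}$ in absolute value. So $y(0)\in\mathcal{C}_r(\beta)$ for small $c$. The set $\mathcal{C}_r(\beta)$ is closed and convex, and it therefore has an element of least norm. This element is not zero, because $D^rW\le1$ would force $W$ to have locally bounded variation.
\end{proof}

\subsection{Robust near-optimal feedback}

Write $\kappa:=\kappa_r(\beta)$, and consider the system
\begin{equation}\label{eq:chain}
\d\xi=(A_r\xi+e_rv)\d t+\d Z,\qquad A_r\xi:=(\xi_2,\ldots,\xi_r,0)^{\T},
\end{equation}
where $e_1,\ldots,e_r$ is the standard basis. The size of the state is measured by the subadditive function
\[
|\xi|_*:=\max_j|\xi_j|^{1/(r+1-j)}.
\]
A control on $[0,T]$ is \emph{simple} if it is constant on each interval $(t_i,t_{i+1}]$ of a finite partition, with a value that is a bounded continuous function of finitely many $Z_1(s)$, $s\le t_i$.

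Returning from $\xi$ to the origin with a bounded input costs up to order $|\xi|_*^{2r+1}$, whereas the running cost $\xi_1^2$ has degree $2r$. The next lemma shows that the cost of returning can nevertheless be made negligible.

\begin{lemma}\label{lem:block}
For each $\eps>0$ there is $\alpha\in(0,1)$ with the following property. For every $c_1>0$ and all sufficiently large $T$, some simple control with values in $[-\alpha,\alpha\beta]$ gives, for $Z=e_1W$ and $\xi(0)=0$,
\begin{equation}\label{eq:block}
\E\left[\int_0^T\xi_1^2\,\d t+c_1|\xi(T)|_*^{2r+1}\right]\le(\kappa+\eps)T.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a control started from rest.} Let $Y$ be the minimizer. Its mean is zero, since subtracting a constant preserves \eqref{eq:constraint}. For $\lambda>1$, the variable $\lambda^{1/2}Y(\lambda^{-1/2}W(\lambda\,\cdot))$ has second moment $\lambda\kappa$ and satisfies \eqref{eq:constraint} with bounds $-\alpha$ and $\alpha\beta$, where $\alpha:=\lambda^{1/2-r}$. Choose $\lambda$ with $\lambda\kappa\le\kappa+\eps/2$, and let $y$ be the corresponding stationary process.

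Let $W^+(t):=W(t)\mathbf{1}_{t\ge0}$, and let $y^+(t):=\E[y(t)|W^+]$, obtained by integrating out the negative half of the path. For $t\le0$ we have $y^+(t)=0$. By Fubini's theorem,
\[
-\alpha\le D^r(y^+-W^+)\le\alpha\beta\quad\text{on }\mathbb{R}.
\]
Let $U(t)$ be the mass of the nonnegative measure $D^r(y^+-W^+)+\alpha$ on $[0,t)$. This process is adapted, nondecreasing and left-continuous. If $\beta<\infty$, it is Lipschitz with constant $\alpha(1+\beta)$. Let $\xi$ solve \eqref{eq:chain} from zero, with $Z=e_1W$ and with $\d U-\alpha\,\d t$ in place of $v\,\d t$. Then $\xi_1=y^+$ almost everywhere, so $\E\int_0^T\xi_1^2\d t\le(\kappa+\eps/2)T$.

\emph{Step 2: a tail bound.} We use a one-sided interpolation inequality, in the spirit of \cite{Hormander}. If $D^ra\ge-1$ on $(-L,L)$, then
\begin{equation}\label{eq:interp}
|D^ja(0^-)|\lesssim L^{-j-1}\int_{-L}^L|a|\,\d t+L^{r-j},\qquad0\le j<r.
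\end{equation}
To see this, scale to $L=1$. Testing the nonnegative measure $D^ra+1$ against a fixed bump function bounds the total variation of $D^ra$ on $[-1/2,1/2]$ by a multiple of $1+\int|a|$. On this interval, $a$ is thus a polynomial of degree less than $r$ plus a function whose derivatives of orders $0,\ldots,r-1$ obey the same bound. Equivalence of norms on polynomials gives \eqref{eq:interp}.

Apply \eqref{eq:interp} to $a(t)=y^+(T+t)-W^+(T+t)+W^+(T)$, for which $D^ja(0^-)=\xi_{j+1}(T)$. It shows that $|\xi(T)|_*\lesssim L$ unless
\[
\frac{1}{2L}\int_{T-L}^{T+L}|y^+|\,\d t>L^r\qquad\text{or}\qquad\sup_{|t|\le L}|W^+(T+t)-W^+(T)|>L^r.
\]
All the variables $y(t)$ have the same square-integrable law. By Jensen's inequality and the de la Vall\'ee Poussin criterion, the squares of the above averages are uniformly integrable over $T$ and $L$. The first event therefore has probability $o(L^{-2r})$. So does the second, by the Gaussian tail bound. Hence
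\begin{equation}\label{eq:tail}
\sup_{T\ge0}\P\big(|\xi(T)|_*>R\big)=o(R^{-2r})\qquad\text{as }R\to\infty.
\end{equation}

\emph{Step 3: truncation.} On $[0,T]$, replace $U$ by $\tilde U:=\min\{U,2T\}$. On the event $|\xi(T)|_*\le T$ nothing changes, since $\xi_r(T)=U(T)-\alpha T$. By \eqref{eq:tail}, the expected terminal cost on this event is at most
\[
c_1(2r+1)\int_0^TR^{2r}\,\P\big(|\xi(T)|_*>R\big)\d R=o(T).
\]
The complementary event has probability $o(T^{-2r})$. There, the whole cost under $\tilde U$ is at most a constant times $T^{2r+1}+T\bar W^2+\bar W^{2+1/r}$, where $\bar W:=\sup_{[0,T]}|W|$. The last two terms are $O(T^2)$ in $L_2$. This event thus also contributes $o(T)$, and the total expected cost is at most $(\kappa+\eps/2)T+o(T)$.

\emph{Step 4: approximation.} Fix a large $T$ and put $t_i:=iT/n$. On $(t_i,t_{i+1}]$ use the value $(n/T)(\tilde U(t_i)-\tilde U(t_{i-1}))-\alpha$, with $\tilde U=0$ at negative times. These values are bounded and lie in $[-\alpha,\alpha\beta]$. By left-continuity, $\int_0^t(v+\alpha)\d s\to\tilde U(t)$ boundedly for every $t$, so the costs converge as $n\to\infty$. For fixed $n$, each value is a bounded measurable function of $W|_{[0,t_i]}$. It is therefore an almost sure limit of continuous functions of finitely many values of $W|_{[0,t_i]}$, with the same bounds. Dominated convergence completes the proof.
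\end{proof}

We call $Z$ a \emph{$\delta$-noise} if $Z(t)=M(t)+\int_0^t\varrho\,\d s$, where $\varrho$ is adapted, $M$ is a martingale started at zero, and
\[
|\varrho|\le\delta,\qquad|\Delta M|\le\delta,\qquad\big|\d\langle M\rangle/\d t-e_1e_1^{\T}\big|\le\delta.
\]
Such a noise may depend on the control. A controller that observes $\xi$ can recover $Z$ from \eqref{eq:chain}.

\begin{proposition}\label{prop:regulator}
For each $\eps>0$ there are $\delta_0\in(0,1]$, constants $c$ and $c_p$, and a causal feedback with values in a bounded subset of $[-1,\beta]$, such that for every $\delta_0$-noise and every deterministic $\xi(0)$,
\begin{align}
\E\int_0^t\xi_1^2\,\d s&\le(\kappa+\eps)t+c\big(1+|\xi(0)|_*^{2r+1}\big),\label{eq:regcost}\\
\P\Big(\sup_{s\le t}|\xi(s)|_*>cR\Big)&\le c_p(1+t)R^{-p}\label{eq:regtail}
\end{align}
for all $t\ge0$, $p\ge1$ and $R\ge\max\{1,|\xi(0)|_*\}$.
\end{proposition}
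\begin{proof}
Take $\alpha$ from Lemma \ref{lem:block}, applied with $\eps/2$, and put $a_0:=(1-\alpha)\min\{1,\beta\}$. There is $c_0\ge1$ such that, without noise, any state with $|\xi|_*\le R$ can be steered to zero in time $c_0R$, with $|v|\le a_0$ and with $|\xi|_*\le c_0R$ on the way. Indeed, the change of variables $\xi_j(t)=\ell^{r+1-j}\xi_j'(t/\ell)$ with $\ell=c_0R$ preserves the noise-free system and the size of the input. It reduces the task to steering a state of size $O(1/c_0)$ in unit time, which is possible by controllability.

Let $\Omega(\ell):=\sup_{t\le\ell}|\int_0^te^{A_r(t-s)}\d Z(s)|_*$. For $\ell\ge1$, integration by parts gives
\[
\Omega(\ell)\lesssim\ell(\vartheta+\vartheta^{1/r}),\qquad\vartheta:=\delta_0+\ell^{-1}\sup_{t\le\ell}|M(t)|.
\]
By \eqref{eq:BR}, the last term is $O(\ell^{-1/2})$ in every $L_p$. So there is $R_0\ge1$ such that, for all small $\delta_0$ and all $R\ge R_0$,
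\begin{equation}\label{eq:Omega}
\E\big[\Omega(c_0R)^{2r+1}\big]\le R^{2r+1}/2,\qquad\P\big(\Omega(c_0R)>R\big)\le c_pR^{-p}.
\end{equation}
Put $c_1:=2c_0(c_0+1)^{2r}$ and $V(\xi):=c_1|\xi|_*^{2r+1}$. The feedback runs in stages of two kinds. The noise restarted at the beginning of a stage is again a $\delta_0$-noise given the past, and the following estimates are conditional on that past.

A \emph{return stage} is used when $R:=|\xi|_*>R_0$. It applies the steering control for the time $c_0R$. The integral of $\xi_1^2$ is then at most $c_0R(c_0R+\Omega(c_0R))^{2r}$, and the final state has size at most $\Omega(c_0R)$. By \eqref{eq:Omega},
\begin{equation}\label{eq:return}
\E\left[\int_{\rm stage}\xi_1^2\,\d t+V(\xi_{\rm end})\right]\le V(\xi_{\rm start}).
\end{equation}

A \emph{tracking stage} is used when $|\xi|_*\le R_0$, and it lasts a time $T\ge c_0R_0$. It applies the sum of the simple control of Lemma \ref{lem:block}, fed with the restarted noise, and of the control that steers $\xi_{\rm start}$ to zero in time $c_0R_0$. This sum lies in $[-1,\beta]$. By linearity, the state is the sum of two parts. The steering part vanishes at time $T$, and its cost is bounded independently of $T$. The cost of the other part is a continuous functional of $Z$ for the uniform norm, with polynomial growth. Any sequence of $\delta$-noises with $\delta\to0$ converges in law to $e_1W$, with all moments bounded. The expectation of this functional thus converges to its Brownian value, uniformly over $\delta$-noises. Choosing first $T$ large and then $\delta_0$ small, we obtain
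\begin{equation}\label{eq:track}
\E\left[\int_{\rm stage}\xi_1^2\,\d t+V(\xi_{\rm end})\right]\le(\kappa+\eps)T.
\end{equation}

Every stage lasts at least one unit of time, and at most $1+t/T$ tracking stages start before $t$. Summing \eqref{eq:return} and \eqref{eq:track} over the stages that start before $t$ gives \eqref{eq:regcost}.

For \eqref{eq:regtail} we may assume $R\ge R_0$. Except with probability $O(R^{-p})$, a stage that starts with $|\xi|_*\le R$ ends with $|\xi|_*\le R$ and satisfies $|\xi|_*\le(c_0+1)R$ throughout. For a return stage this follows from \eqref{eq:Omega}. For a tracking stage it holds because $\sup|\xi|_*$ has bounded moments of all orders. A union bound completes the proof.
\end{proof}

\section{Minimum-Variance Control of Stochastic Reaction Networks}\label{sec:MV}

In this section $m=q=1$ and $\rho=0$. We prove \eqref{eq:intro} for general kinetics and then specialize it to unimolecular networks.

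\subsection{General stochastic reaction networks}

Define $\phi_1(x):=x_1-x_1^*$ and $\phi_{j+1}:=(D\phi_j)F_0$.

\begin{hyp}\label{hyp:gen}
The network satisfies the following conditions.
\begin{enumerate}[(i)]
\item \emph{Relative degree.} For some $r\ge2$, the functions $(D\phi_j)F_1$ with $j<r$ vanish near $x^*$, and $h:=CA^{r-1}B\ne0$. The reactions that change $X_1$ have $g_k^N=0$.
\item \emph{Minimum phase.} All roots of the polynomial $\det(sI-A)G(s)$ have negative real part.
\item \emph{Recovery.} There is $\delta_*>0$ with the following property. For each $\delta>0$ there is $p\ge1$ such that, for all large $N$ and from every state in $\Ball_{\delta_*}$, some admissible input reaches $\Ball_\delta$ at a time $S$ with $\E\int_0^S(1+y^2+u)\d t\le N^p$.
\end{enumerate}
\end{hyp}

Condition (iii) rules out traps such as extinction, and Proposition \ref{prop:recovery} gives a criterion for it. We put
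\begin{equation}\label{eq:tau}
\sigma^2:=\Sigma(x^*,u^*)_{11},\qquad\beta:=\frac{\bar u}{u^*}-1,\qquad\tau:=\left(\frac{\sigma^2}{(hu^*)^2N}\right)^{1/(2r-1)}.
\end{equation}
We have $\sigma>0$. Otherwise the propensities of the reactions that change $X_1$ would have an interior minimum at $x^*$, which gives $CA=0$ and $h=0$. Over the time $\tau$, switching the input off moves the output about as much as the noise does.

A nonlinear network may have other regimes with the same output level, so we must specify the one that is to be regulated.

\begin{define}
A family of admissible inputs $u^N$ \emph{holds the operating point} if $\Eu[\min\{|x-x^*|,1\}]\to0$ and $\Eu[u^N]=O(1)$ as $N\to\infty$.
\end{define}

\begin{theorem}\label{th:main}
Under Assumption \ref{hyp:gen}(i), every family that holds the operating point satisfies
\[
\liminf_{N\to\infty}\frac{J_N(u^N,0)}{\sigma^2N\tau}\ge\kappa_r(\beta).
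\]
Under Assumption \ref{hyp:gen}(i)--(iii), there is such a family for which the ratio converges to $\kappa_r(\beta)$.
\end{theorem}
\begin{proof}
\emph{Step 1: rescaling.} In the time variable $s=t/\tau$, define
\[
v(s):=\frac{u(\tau s)}{u^*}-1\in[-1,\beta],\qquad\xi_j(s):=\frac{\phi_j(x(\tau s))}{hu^*\tau^{r+1-j}},\quad1\le j\le r.
\]
Then $y^2=\sigma^2\tau N^{-1}\xi_1^2$, so the ratio in the theorem is $\Eu[\xi_1^2]$. Near $x^*$, a reaction changes $\phi_j$ by $O(1/N)$, and Taylor's formula shows that $\phi_j$ has drift
\[
\phi_{j+1}+\tilde u\,(D\phi_j)F_1+O\big((1+u)/N\big).
\]
At $x^*$ we have $\phi_{r+1}=0$ and $(D\phi_r)F_1=h$. Since $1/N\asymp\tau^{2r-1}$, the jumps of $\xi_j$ are $O(\tau^{r+j-2})$ and its bracket grows at rate $O((1+u)\tau^{2j-2})$. Thus $\xi$ solves \eqref{eq:chain} with $\d Z=\d M+\varrho\,\d s$, where $M$ now denotes the local martingale part of $\xi$. For small $\delta$, whenever the state just before time $\tau s$ lies in $\Ball_\delta$,
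\begin{equation}\label{eq:local}
|\Delta M|\lesssim\tau,\qquad|\varrho|+\left|\frac{\d\langle M\rangle}{\d s}-e_1e_1^{\T}\right|\lesssim(\delta+\tau)(2+v),\qquad\left|\frac{\d\langle M_1\rangle}{\d s}-1\right|\lesssim\delta+\tau.
\end{equation}
The last bound does not involve $v$, because no controlled reaction changes $X_1$.

\emph{Step 2: the network seen from a random time.} To prove the lower bound, pass to a subsequence along which $\Eu[\xi_1^2]\to\kappa'<\infty$. Choose $\delta_N\to0$ so slowly that $\delta_N/\tau\to\infty$ and $\Eu[\mathbf{1}\{x\notin\Ball_{\delta_N/2}\}]\to0$. Choose $T_N\ge N$ so that the time averages of the expectations of $\xi_1^2$, $2+v$ and $\mathbf{1}\{x\notin\Ball_{\delta_N/2}\}$, over any $[0,T]$ with $T\ge T_N$, exceed their upper limits by at most $1/N$. Let $\Theta$ be an independent uniform time in $[0,T_N]$, and let $\EN$ denote the joint expectation. All processes are extended by zero to negative times. Uniformly for $s$ in a bounded set,
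\begin{equation}\label{eq:window}
\EN[\xi_1(\Theta+s)^2]\le\kappa'+o(1),\qquad\EN[2+v(\Theta+s)]=O(1).
\end{equation}

Fix $L$. With probability tending to one, the state stays in $\Ball_{\delta_N}$ during the rescaled window $[\Theta-L,\Theta+L]$. Indeed, it starts the window in $\Ball_{\delta_N/2}$ with probability tending to one. By \eqref{eq:window}, its expected total variation in the window, up to the exit from $\Ball_{\delta_N}$, is $O(\tau)=o(\delta_N)$.

Define
\[
W_N(s):=\int_0^s\mathbf{1}\{x(\tau s'^-)\in\Ball_{\delta_N}\}\,\d M_1(s'),\qquad w_N(s):=W_N(\Theta+s)-W_N(\Theta).
\]
By \eqref{eq:local} and the martingale central limit theorem, $w_N$ converges in law to $W$, and its second moments are locally bounded. The same theorem applies to $(w_N(s))_{s\ge0}$ after conditioning on any sequence of events in the past of $\Theta$ whose probabilities stay bounded away from zero. Call a bounded continuous function of finitely many values of a path a cylinder function. It follows that, if $\Phi_+$ is a cylinder function of the positive times, then
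\begin{equation}\label{eq:mixing}
\EN[\Phi_+(w_N)\,|\,\text{past of }\Theta]\to\E[\Phi_+(W)]\quad\text{in }L_2.
\end{equation}

Let $\psi\ge0$ be smooth and supported in $(-L,L)$, and put
\[
Q_N:=(-1)^r\int D^r\psi(s)\big(\xi_1(\Theta+s)-w_N(s)\big)\d s.
\]
With $\tilde Z:=Z-e_1W_N$, equation \eqref{eq:chain} gives $D^r(\xi_1-W_N)=v+\sum_{j=1}^rD^{r+1-j}\tilde Z_j$. By \eqref{eq:local}, \eqref{eq:window} and Doob's inequality, the oscillation of $\tilde Z$ over the window tends to zero in probability. So does $Q_N-\int\psi(s)v(\Theta+s)\d s$. Since $Q_N$ is bounded in $L_2$,
\begin{equation}\label{eq:QN}
\EN\left[\mathrm{dist}\Big(Q_N,\big[-\textstyle\int\psi,\ \beta\int\psi\big]\Big)\right]\to0.
\end{equation}

\emph{Step 3: the lower bound.} For a cylinder function $\Phi$, let $\Lambda_N(\Phi):=\EN[\xi_1(\Theta)\Phi(w_N)]$. The Cauchy-Schwarz inequality gives
\[
\limsup_N|\Lambda_N(\Phi)|^2\le\kappa'\,\E[\Phi(W)^2].
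\]
Take a diagonal subsequence along a countable family of cylinder functions that is dense in $L_2$. By this bound and the Riesz theorem, there is a function $Y$ on Wiener space with $\E[Y^2]\le\kappa'$ such that $\Lambda_N(\Phi)\to\E[Y\Phi]$ for every cylinder function $\Phi$. We check that $Y\in\mathcal{C}_r(\beta)$.

If $\Phi_-$ depends only on negative times, \eqref{eq:mixing} gives $\E[Y\Phi_-\Phi_+]=\E[Y\Phi_-]\E[\Phi_+]$. Hence $Y$ is a function of $(W(s))_{s\le0}$. Next, the laws of $\Theta$ and $\Theta+s$ differ by at most $|s|/T_N$ in total variation. Together with \eqref{eq:window}, this gives
\[
\EN[\xi_1(\Theta+s)\Phi(w_N)]=\Lambda_N(\Phi\circ\theta_{-s})+o(1)\to\E[(Y\circ\theta_s)\Phi].
\]
Also $\EN[w_N(s)\Phi(w_N)]\to\E[W(s)\Phi]$. By dominated convergence in $s$, we get $\EN[Q_N\Phi(w_N)]\to\E[Q\Phi]$, where $Q:=(-1)^r\int D^r\psi(s)(Y\circ\theta_s-W(s))\d s$. Taking $\Phi\ge0$ and using \eqref{eq:QN}, we find that $-\int\psi\le Q\le\beta\int\psi$ almost surely. A countable dense family of test functions gives \eqref{eq:constraint}. Thus $\kappa'\ge\E[Y^2]\ge\kappa_r(\beta)$.

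\emph{Step 4: a local controller.} Fix $\eps>0$ and take the feedback of Proposition \ref{prop:regulator}. It is bounded, so by \eqref{eq:local}, for small $\delta\le\min\{\eps,\delta_*/2\}$ and large $N$, the process $Z$ satisfies the bounds of a $\delta_0$-noise up to the exit time $S$ from $\Ball_\delta$. Continuing $Z$ after the exit by an independent copy of $e_1W$, we may apply the proposition. We claim that $\delta$, and then $\delta'\in(0,\delta)$, can be chosen so that for every fixed $n$,
\begin{equation}\label{eq:noexit}
\P(S\le N^n)\to0,\qquad\text{uniformly over initial states in }\Ball_{\delta'}.
\end{equation}

Write $\phi=(\phi_1,\ldots,\phi_r)$, so that $\tau|\xi|_*=|\phi/(hu^*)|_*$. Apply \eqref{eq:regtail} with $R$ a constant multiple of $(\delta')^{1/r}/\tau$ and with $p$ large. For small $\delta'$, with probability tending to one, $|\phi|\le c_\eps(\delta')^{1/r}$ up to time $\min\{S,N^n\}$.

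By the normal form theorem \cite[Sections 4.1 and 4.3]{Isidori}, there is a smooth map $\eta$ with values in $\mathbb{R}^{d-r}$ such that $\eta(x^*)=0$, the pair $(\phi,\eta)$ is a local coordinate system, and
\[
(D\eta)F_1=0,\qquad(D\eta)F_0=A_0\eta+O(|\phi|+|\eta|^2).
\]
The eigenvalues of $A_0$ are the roots in condition (ii), so $A_0$ is Hurwitz. Up to time $S$, the martingale part of $\eta(x(t))$ has jumps and bracket rate $O(1/N)$. By \eqref{eq:BR} and a union bound, with probability tending to one its oscillation is at most $N^{-1/4}$ on every unit interval up to $\min\{S,N^n\}$. Its convolution with $e^{A_0t}$ is then $O(N^{-1/4})$. Variation of constants now gives, up to and including time $\min\{S,N^n\}$,
\[
|x-x^*|\le c_2\big(\delta'+c_\eps(\delta')^{1/r}+\delta^2\big)+o(1),
\]
where $c_2$ depends only on the network. Choose $\delta$ with $c_2\delta<1/2$, and then $\delta'$ small. The right-hand side is then less than $\delta$, which proves \eqref{eq:noexit}.

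\emph{Step 5: the long-run average.} Let $p$ be given by condition (iii) for the radius $\delta'$, and put $n:=p+3$. The controller runs in cycles that start in $\Ball_{\delta'}$. A cycle consists of the local controller, used for the time $\min\{S,N^n\}$, followed by recovery to $\Ball_{\delta'}$.

Let $\mathcal{N}(t)$ be the number of cycles started before $t$. The local phases of these cycles have total length at most $t+N^n$. By \eqref{eq:noexit}, each has conditional mean length $(1-o(1))N^n$. Hence
\begin{equation}\label{eq:cycles}
\limsup_{t\to\infty}\E[\mathcal{N}(t)]/t\le(1+o(1))N^{-n}.
\end{equation}
At the start of a cycle, $|\xi|_*=O(1/\tau)$. By \eqref{eq:regcost}, the conditional mean of $\int y^2\d t$ over a cycle is at most
\[
\frac{\sigma^2\tau}{N}\Big((\kappa+\eps)N^n+O(\tau^{-2r})\Big)+N^p=\frac{\sigma^2\tau}{N}\big(\kappa+\eps+o(1)\big)N^n.
\]
With \eqref{eq:cycles}, this gives $J_N(u,0)\le(\kappa+\eps+o(1))\sigma^2N\tau$.

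The mean time spent outside $\Ball_\delta$ is at most $N^p$ per cycle, so $\Eu[\min\{|x-x^*|,1\}]\le\eps+o(1)$. Integrating the last row of \eqref{eq:chain}, and using $|\varrho|\le1$ and $|\xi_r|=O(1/\tau)$, shows that the mean of $\int u\,\d t$ over a local phase is at most $2u^*N^n+O(1)$. Therefore $\Eu[u]\le2u^*+o(1)$, whatever $\eps$ is. Letting $\eps$ tend to zero slowly with $N$ gives the required family.
\end{proof}

The recovery condition can be checked with a linear drift condition of the kind used in \cite{GBK}.

\begin{proposition}\label{prop:recovery}
Consider a mass-action network with the constant input $u^*$, and let $A_1$ be the drift matrix of its reactions of order one. Suppose that some $\omega\gg0$ satisfies $\omega^{\T}A_1\ll0$, and $\omega^{\T}\zeta_k\le0$ for all reactions of higher order. If all nonnegative solutions of $\dot x=F_0(x)$ converge to $x^*$, then Assumption \ref{hyp:gen}(iii) holds.
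\end{proposition}
\begin{proof}
Use the input $u^*$. The drift of $V:=1+(\omega^{\T}x)^2$ is at most $c-c'V$, with $c,c'>0$ independent of $N$. So there is no explosion. If $S$ is the hitting time of $\Ball_\delta$ and $S_t:=\min\{S,t\}$, then
\begin{equation}\label{eq:foster}
c'\,\E\int_0^{S_t}V\d s\le V(x(0))+c\,\E[S_t].
\end{equation}
Let $\mathcal{K}:=\{x\ge0:V(x)\le2c/c'\}$. By compactness, all deterministic solutions from $\mathcal{K}$ enter $\Ball_{\delta/2}$ before some time $t_0$. By the law of large numbers \cite[Theorem 11.2.1]{EK}, for large $N$ the process started anywhere in $\mathcal{K}$ hits $\Ball_\delta$ before $t_0$ with probability at least $1/2$. The mean time spent in $\mathcal{K}$ before $S$ is thus at most $2t_0$. By \eqref{eq:foster}, the mean time spent outside $\mathcal{K}$ before $S_t$ is at most $V(x(0))/(2c)+\E[S_t]/2$. Hence $\E[S]$ is bounded uniformly in $N$, and \eqref{eq:foster} bounds the cost.
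\end{proof}

\subsection{Unimolecular stochastic reaction networks}

In the unimolecular case, no restriction on the controllers is needed.

\begin{corollary}\label{cor:uni}
Suppose that Assumption \ref{hyp:uni} holds with $m=q=1$, that $G$ has relative degree $r\ge2$, and that $G$ has no finite zero in the closed right half-plane. Then $J_N^*(0)\sim\kappa_r(\beta)\sigma^2N\tau$ as $N\to\infty$.
\end{corollary}
\begin{proof}
Controlled reactions have $\zeta_k\ge0$, so $CB=0$ implies that they do not change $X_1$. The rest of Assumption \ref{hyp:gen} follows from linearity and Proposition \ref{prop:recovery}. It remains to show that any family with $\Eu[y^2]\to0$ holds the operating point.

Lemma \ref{lem:moments}(b) gives $\Eu[u]\lesssim1$. It also shows that the martingale term in the solution of \eqref{eq:linear} has long-run mean square $O(1/N)$. Hence $\Eu|G\tilde u|\to0$. Write $G=\gamma\pi_\infty^r$ with $\gamma$ invertible in $\mathcal{S}$, and let $G_x:=(sI-A)^{-1}B$, which is divisible by $\pi_\infty$. With the filter $n_\eps$ at infinity,
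\[
G_x=(1-n_\eps^r)G_x+(n_\eps/\pi_\infty)^r\gamma^{-1}G_xG.
\]
By \eqref{eq:filters}, $\Eu|G_x\tilde u|\lesssim\eps+\eps^{-r}\Eu|G\tilde u|$. Letting $N\to\infty$ and then $\eps\to0$ gives $\Eu|x-x^*|\to0$.
\end{proof}

\subsection{Examples}

In these examples, the rate constants are fixed and $N\to\infty$.\\

\noindent\textbf{Gene expression.} Let the input be the transcription rate and the output be the protein. Let $\gamma_m$ and $\gamma_p$ be the degradation rates of the mRNA and of the protein, and let $\bar P:=Nx_1^*$. Then $r=2$, $\sigma^2=2\gamma_px_1^*$ and $hu^*=\gamma_m\gamma_px_1^*$. Corollary \ref{cor:uni} gives
\[
\frac{J_N^*(0)}{\bar P}\sim2^{4/3}\kappa_2(\beta)\left(\frac{\gamma_p}{\gamma_m}\right)^{2/3}\bar P^{-1/3}.
\]
For given $\beta$, the translation rate does not appear, although it determines the excess noise in open loop.\\

\noindent\textbf{Dimerization.} Suppose that two proteins bind irreversibly to form a dimer, which degrades linearly and is the output. Then $r=d=3$, so there are no zeros. The rate equations are triangular and converge globally. Proposition \ref{prop:recovery} applies with weights $1$ for the protein, $2$ for the dimer, and a large weight for the mRNA. Theorem \ref{th:main} gives the exact asymptotic cost, which is of order $N^{4/5}$.\\

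\noindent\textbf{A weak shortcut.} Consider a cascade of five species with unit degradation rates. The input produces the first, each catalyzes the production of the next at unit rate, and the last is the output. Let the first also catalyze the production of the last at rate $a\ge0$. Then $G=(s+1)^{-5}+a(s+1)^{-2}$. For $a>0$, its rightmost zeros have real part $a^{-1/3}/2-1$. By Theorems \ref{th:finite} and \ref{th:infinite},
\[
J_N^*(0)\asymp N^{8/9}\ \ (a=0),\qquad J_N^*(0)\asymp N\ \ (0<a<1/8),\qquad J_N^*(0)\asymp N^{2/3}\ \ (a\ge1/8).
\]
A weak shortcut thus creates a noise floor that no controller can remove.\\

\noindent\textbf{Indices larger than the path length.} A cascade with several shortcuts realizes $G=(s+1)^{-2}(1+8(s+1)^{-3})^n$. It has zeros of multiplicity $n$ at $\pm\mathrm{i}\sqrt3$, so $\nu=n$ for $n\ge2$, although $r=2$. With two inputs and two outputs, take all entries of $G$ equal to $(s+1)^{-2}$ and add $(s+1)^{-n}$ to one of them, with $n\ge3$. Every input reaches every output in two steps, yet $\gamma_2=(s+1)^{-n}$ and $\nu=n$.

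\section{Concluding statements}

Nonnegativity of reaction rates limits the precision of feedback even when the whole state is measured and control is free. For the unimolecular networks of Assumption \ref{hyp:uni}, the order of this limit is set by the zeros of the transfer matrix. For the single-input networks of Assumption \ref{hyp:gen}, its leading term is given by one Brownian problem for each relative degree and input range.

Several questions remain. We have not evaluated $\kappa_r(\beta)$, and we have no rate of convergence in Theorem \ref{th:main}. For networks of finite index with several inputs, with imaginary zeros, or with $\rho>0$, we have obtained only the order of the cost. Nonlinear networks with unstable zero dynamics are covered only by the lower bound.

\end{document}
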